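# Optimal test for dispersion parameter change in diffusion processes with arbitrary additive outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small a change in the dispersion parameter of a discretely observed diffusion can be detected when each observation carries, with probability at most $p$, an additive outlier. The outlier distribution is unknown and unrestricted, and it may itself change during the observation period. For every $p<1$, we construct a CUSUM test that has asymptotically exact size under this contamination and detects changes of order $n^{-1/2}(1-p)^{-5/7}$. A least favourable outlier distribution shows that this order cannot be improved. Correspondingly, the minimax asymptotic variance for estimating the dispersion is of exact order $(1-p)^{-10/7}$. As $p$ tends to zero, it converges to three times the variance attainable with clean data.

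## 1 Introduction

Diffusion processes are standard models for prices, interest rates and volatility indices. From $n$ high-frequency observations, the dispersion parameter can be estimated at rate $n^{-1/2}$, and changes of that order can be detected. See Kessler (1997) for estimation, and De Gregorio and Iacus (2008) and Song and Lee (2009) for change point tests.

These procedures are sensitive to outliers. Lee and Song (2013), Song (2017) and Nakagawa and Shimizu (2026) proposed divergence-based estimators, and Song (2019) built a CUSUM test from trimmed squared residuals. The limit theorems in these papers concern clean data, and behaviour under contamination is examined by simulation or through influence functions. Table 5 of Song (2019) shows that the distinction matters. With 5% outliers and $n=3000$, the winsorized test has empirical size between 0.13 and 0.21 at nominal level 0.05, while the redescending version has size about 0.06. Limit theorems for contaminated samples were obtained by Christensen et al. (2014) and Eguchi and Masuda (2025), in both cases for finitely many outliers.

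We ask what is possible when a fixed proportion of the data is contaminated and nothing is known about the outlier distribution. For independent Gaussian observations with a fixed proportion of additive outliers, the variance can be estimated only at a logarithmic rate (Comminges et al., 2021). The literature on microstructure noise does not settle the question either, because it restricts the noise. Gloter and Jacod (2001) found the optimal rate for Gaussian noise, and Bibinger et al. (2016) found it for one-sided noise. Chang et al. (2018) allow an unknown noise density with finite variance and a real, nonvanishing characteristic function.

We show that the rate $n^{-1/2}$ survives every contamination proportion $p<1$, and we determine the price in $p$. An observer who knew which observations were clean would inflate the asymptotic variance by $(1-p)^{-1}$. Without that knowledge, the optimal inflation is of order $(1-p)^{-10/7}$, and it tends to 3 as $p\to0$. The upper bound uses a trimming rule based on local ranks, followed by a count of close pairs of observations. The lower bound hides the clean observations in a narrow gap of a widely spread outlier distribution.

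Section 2 presents the test and the optimality results. Section 3 concludes, and Section 4 contains the proofs.

## 2 Main Result

Consider the diffusion and the observations

$$dX_t=a(X_t)\,dt+\sigma_t\,dW_t,\qquad Y_i=X_{t_i}+\sqrt{h_n}\,\xi_i,\qquad t_i=ih_n,\quad 1\le i\le n,$$

where $X_0$ is a constant. The variables $\xi_i$ are independent of each other and of the Wiener process $W$. Fix $p\in[0,1)$, put $q=1-p$, and let

$$\mathcal F_p=\{F:\ F\text{ is a distribution on }\mathbb R,\ F(\{0\})\ge q\}.$$

We impose the following conditions.

- **A1.** The drift $a$ is Lipschitz. It is either bounded or satisfies $xa(x)\le C-cx^2$ for some $c,C>0$.
- **A2.** $nh_n^2\to0$.
- **A3.** For a fixed $\theta\in(0,1)$, $\sigma_t^2$ equals $v_0$ up to time $t_{\lfloor n\theta\rfloor}$ and $v_1$ afterwards. Both values lie in a known interval $\mathcal V=[\underline v,1]$ with $0<\underline v<1$.
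- **A4.** The law $F_i$ of $\xi_i$ belongs to $\mathcal F_p$, and the number of indices with $F_i\ne F_{i+1}$ is bounded in $n$.

The values $v_0,v_1$ and the laws $F_i$ may depend on $n$. The factor $\sqrt{h_n}$ is therefore only a normalization, and outliers of fixed size are included. This is an additive outlier model in the sense of Fox (1972). The upper endpoint of $\mathcal V$ is a choice of units. We test

$$H_0:\ v_0=v_1\qquad\text{vs.}\qquad H_1:\ v_0\neq v_1 .$$

Under $H_0$, the frequency and the size of the outliers may still change.

### 2.1 Estimating functions for contaminated observations

Let $\kappa$ be a sufficiently large constant depending only on $\underline v$. Choose a power of two $L$ with

$$qL^{7/5}\ge\kappa,\qquad\text{and put}\qquad T=L^2,\quad N=4T. \tag{1}$$

For the smallest such $L$, $T$ is of order $q^{-10/7}$. Let $\varphi_\beta$ be the $\mathcal N(0,\beta)$ density. We define three kinds of functions of a block $y\in\mathbb R^N$ and a trial value $w\in\mathcal V$.

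The first compares increments at two lags:

$$\psi_0(y;w)=\sum_{t=1}^{N-2}\big\{\varphi_N(y_{t+2}-y_t)-\varphi_{N+w}(y_{t+1}-y_t)\big\}.$$

The second uses local quantiles. For $1\le k\le T$, let $A_i$ be the $k$th smallest of $y_{(i-1)T+1},\dots,y_{iT}$. With $u=1/(21L)$, put

$$\psi_k(y;w)=\cos\{u(A_3-A_1)\}-e^{-wTu^2/2}\cos\{u(A_2-A_1)\}.$$

The third counts close pairs after trimming. Let $y_{(1)}\le\dots\le y_{(T)}$ be the order statistics of $y_1,\dots,y_T$, with $y_{(i)}=-\infty$ for $i<1$ and $y_{(i)}=\infty$ for $i>T$. For $0\le k\le T$, define the trimming weight

$$\chi_k(x)=\exp\big\{-\operatorname{dist}\big(x,[y_{(k-2L)},y_{(k+2L)}]\big)/L\big\}.$$

For each power of two $m\in[T^{3/5},T]$, cut $\{T+1,\dots,2T\}$ into consecutive groups $J$ of size $m$, and put

$$\psi_{k,m}(y;w)=\frac1{Tm}\sum_J\sum_{s\in J}\sum_{t\in J+m}\chi_k(y_s)\big\{\varphi_{5m}(y_{t+m}-y_s)-\varphi_{(5+w)m}(y_t-y_s)\big\}.$$

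Let $j$ index all these functions, of which there are finitely many. To remove the effect of the drift, we symmetrize in time:

$$\Psi_j(y;w)=\tfrac12\{\psi_j(y_1,\dots,y_N;w)+\psi_j(y_N,\dots,y_1;w)\}.$$

Each $\Psi_j$ depends only on the increments of $y$, and it is bounded together with its first two $w$-derivatives.

### 2.2 Robust CUSUM test

Divide the sequence $Y_i/\sqrt{h_n}$ into $B=\lfloor n/N\rfloor$ consecutive blocks $y^{(1)},\dots,y^{(B)}$ of length $N$, and let $K=\lfloor B^{2/3}\rfloor$. For $b>K$, let $\mathbb A_b$ denote the average over blocks $b-K,\dots,b-1$. Let $\tilde v_b$ be the smallest minimizer of $|\mathbb A_b\Psi_0(\cdot\,;w)|$ over $\mathcal V$, and put

$$\hat d_{b,j}=\mathbb A_b\,\partial_w\Psi_j(\cdot\,;\tilde v_b),\qquad \hat s_{b,j}^2=\mathbb A_b\Psi_j^2(\cdot\,;\tilde v_b).$$

Among the indices with $\hat d_{b,j}\ge T^{-5}/2$, let $j(b)$ be the first that minimizes $\hat s_{b,j}^2/\hat d_{b,j}^2$. Define

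$$\hat v_b=\tilde v_b-\Psi_{j(b)}(y^{(b)};\tilde v_b)/\hat d_{b,j(b)},$$

with $\hat v_b=\tilde v_b$ if no index qualifies. Let $\bar v_n$ be the mean of $\hat v_{K+1},\dots,\hat v_B$, and set

$$S_n=\frac N{\sqrt n}\max_{K<k\le B}\Big|\sum_{b=K+1}^k(\hat v_b-\bar v_n)\Big|,\qquad \hat\tau_n^2=\frac{N^2}n\sum_{b=K+1}^B(\hat v_b-\bar v_n)^2 .$$

A change in the outlier distribution can change the variance of $\hat v_b$, so we use the wild bootstrap (Wu, 1986). Recompute $S_n$, including the centring, with $\hat v_b$ replaced by $Z_b(\hat v_b-\bar v_n)$, where the $Z_b$ are independent $\mathcal N(0,1)$ variables. Let $c_n(\gamma)$ be the $(1-\gamma)$-quantile of the result given the data.

**Theorem 2.1.** *Assume **A1**–**A4**, and let $\gamma\in(0,1)$.*

*(a) Under $H_0$, $P(S_n>c_n(\gamma))\to\gamma$ and $\sqrt n(\bar v_n-v_0)/\hat\tau_n\xrightarrow{d}\mathcal N(0,1)$. If moreover $F_i$ does not depend on $i$, then*

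$$S_n/\hat\tau_n\xrightarrow{d}\sup_{0\le t\le1}|W^o_t|,$$

*where $W^o$ is a standard Brownian bridge.*

*(b) Take the smallest $L$ in (1). There is a constant $C$, depending only on $\underline v,\theta,\gamma$, such that $\liminf_n P(S_n>c_n(\gamma))\ge1-\gamma$ whenever*

$$|v_1-v_0|\ge C\,n^{-1/2}(1-p)^{-5/7}.$$

### 2.3 Optimality

The order in Theorem 2.1(b) cannot be improved, even if the drift, the change time and the outlier distribution are known.

**Theorem 2.2.** *Assume **A1**–**A3**. For each $p<1$ there is $F^*\in\mathcal F_p$ with the following property. Let $P_{v_0,v_1}$ be the law of the observations when every $F_i$ equals $F^*$. Then the total variation distances from $P_{v_0,v_0}$ to $P_{v_0,v_1}$ and to $P_{v_1,v_1}$ are at most*

$$C\sqrt n\,(1-p)^{5/7}|v_1-v_0|+o(1),$$

*where $C$ depends only on $\underline v$. In particular, the power of any test exceeds its size by at most this amount.*

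We next consider the analogue of the minimax variance problem of Huber (1964). Fix a drift and a sampling scheme satisfying **A1** and **A2**. Let $V(p)$ be the infimum of the numbers $V>0$ for which some estimator $v_n^*$ satisfies

$$\limsup_{n\to\infty}P\big(\sqrt n\,|v_n^*-v_0|>xv_0\sqrt{2V}\big)\le2\Phi(-x)\quad\text{for all }x>0, \tag{2}$$

along every sequence of models obeying **A3**, **A4** and $H_0$. Here $\Phi$ is the standard normal distribution function. The efficient variance for clean data is $2v_0^2$, which corresponds to $V=1$.

**Theorem 2.3.** *There are constants $c,C>0$, depending only on $\underline v$, such that*

$$c\,(1-p)^{-10/7}\le V(p)\le C\,(1-p)^{-10/7}\qquad\text{for all }p\in[0,1).$$

*Moreover, $V(p)\ge3$ for every $p>0$, and $V(p)\to3$ as $p\downarrow0$.*

**Remark 1.** The following heuristic explains the exponent; the proofs do not use it. Suppose the outliers are spread over a width $\tau$. They have density about $1/\tau$, so the atom at zero can be disguised by leaving a gap of width $r=q\tau$ around it. As with Gaussian noise, the bulk of the data carries information $1/\tau$ per observation and locates the path within a strip of width $\sqrt\tau$.

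In $r^2$ steps, the clean observations produce about $(qr^2)^2$ pairs within distance $r$. The strip contains $\sqrt\tau/r$ times as many accidental pairs. Counting pairs therefore gives information $q^2r^3/\sqrt\tau=q^5\tau^{5/2}$ per observation. The two sources balance at $\tau=q^{-10/7}$.

**Remark 2.** The variance $6v_0^2$ is familiar from the estimator of Zhou (1996), and from likelihood estimation with Gaussian noise of unknown, vanishing variance (Aït-Sahalia et al., 2005). The function $\psi_0$ is a bounded version of Zhou's construction. Theorem 2.3 shows that this loss is unavoidable for any positive proportion of outliers, and that arbitrary outliers cause no further loss as $p\to0$.

**Remark 3.** Local order statistics were used for volatility estimation by Bibinger et al. (2016), and characteristic functions at several lags by Chang et al. (2018). Huber's least favourable contamination also leaves a gap around the centre. Lemma 4.6 is a second moment bound of the kind used for hidden paths by Arias-Castro et al. (2008).

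## 3 Concluding remarks

Additive outliers that are independent of the path permit root-$n$ inference on the dispersion at every contamination proportion below one. We have found the optimal order of the loss as $p\to1$ and its exact value as $p\to0$.

Independence from the path is used throughout. The results cover the additive scheme simulated by Nakagawa and Shimizu (2026). They do not cover that of Song (2019), where each outlier is multiplied by the sign of the process. The proportion $p$ is fixed as $n\to\infty$, the constants have not been optimized, and we make no claim about finite sample performance. The exact value of $V(p)$ for $0<p<1$ remains open.

## 4 Proofs

We write $A\lesssim A'$ if $A\le CA'$ with $C$ depending only on $\underline v$, and $A\asymp A'$ if the reverse also holds. In particular, $C$ does not depend on $p,L,\kappa$ or $F$. Constants in $O(\cdot)$ terms as $n\to\infty$ may depend on $p$, $L$ and the bounds in **A1** and **A4**.

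In Lemmas 4.1–4.3, $y_t=x_t+\xi_t$. Here $x$ is a random walk started at zero with $\mathcal N(0,v)$ steps, $v\in\mathcal V$, and the $\xi_t$ are i.i.d. with law $F\in\mathcal F_p$, independent of $x$. Put $\mathcal G_t=\sigma(x_s,\xi_s:s\le t)$ and

$$d_j=E\,\partial_w\Psi_j(y;v),\qquad s_j^2=E\,\Psi_j^2(y;v).$$

Time reversal preserves the law of the increments of $y$. Thus $\Psi_j$ has the same mean as $\psi_j$ for every $w$, and its second moment is no larger.

**Lemma 4.1.** *For every $j$, $E\Psi_j(y;v)=0$ and $Ns_j^2\ge2v^2d_j^2$. Moreover, $\partial_wE\Psi_0(y;w)\ge T^{-5}$ on $\mathcal V$.*

*Proof.* Let $s\le\bar s<t$. Given $\mathcal G_{\bar s}$, the law of $y_{t+m}$ is that of $y_t$ convolved with $\mathcal N(0,vm)$. Hence

$$E\big[\varphi_\beta(y_{t+m}-y_s)-\varphi_{\beta+vm}(y_t-y_s)\,\big|\,\mathcal G_{\bar s}\big]=0, \tag{3}$$

so $\psi_0$ and $\psi_{k,m}$ have mean zero. Next,

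$$A_3-A_1=(A_3-x_{2T})+(x_{2T}-x_T)+(x_T-A_1)$$

has independent summands. Its law is therefore that of $A_2-A_1$ convolved with $\mathcal N(0,vT)$, and $\psi_k$ has mean zero.

Differentiating $E\Psi_j(y;v)=0$ in $v$ shows that $-d_j$ is the covariance of $\Psi_j$ with the score of $N$ Gaussian steps. This score has variance $N/(2v^2)$, which gives the second assertion.

Finally, let $\hat F$ be the characteristic function of $F$ and $g(u)=|\hat F(u)|^2e^{-(N+v+w)u^2/2}$. Fourier inversion gives

$$\partial_wE\Psi_0(y;w)=\frac{N-2}{4\pi}\int u^2g(u)\,du .$$

We have $\int g=2\pi E\varphi_{N+v+w}(\xi_1-\xi_2)\gtrsim q^2/L$. Since $0\le g\le1$, we also have $\int u^2g\ge(\int g)^3/12$. The derivative is thus $\gtrsim q^6/L\ge\kappa^6T^{-5}$, which suffices for large $\kappa$. $\square$

**Lemma 4.2.** *For every $v\in\mathcal V$ and $F\in\mathcal F_p$, some index $j$ satisfies $d_j\ge T^{-5}$ and $s_j^2\lesssim d_j^2$.*

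*Proof.* Suppose first that $F[z,z+L]\ge20/L$ for some $z$. Choose an integer $k$ with

$$TF(-\infty,z)+9L\le k\le TF(-\infty,z+L]-9L .$$

By Chebyshev's inequality, the $k$th smallest of $T$ draws from $F$ lies outside $[z,z+L]$ with probability at most $2/324$. By Kolmogorov's inequality, $\max_{t\le2T}|x_t|>10L$ has probability at most $0.02$. Order statistics are 1-Lipschitz in the maximum norm, so $P(|A_2-A_1|\le21L)\ge0.96$. It follows that $E\cos\{u(A_2-A_1)\}\ge0.4$ and $d_k\gtrsim1$. Since $s_k\le2$ and $T\ge\kappa$, the lemma holds in this case.

From now on, assume that

$$\sup_zF[z,z+L]\le20/L. \tag{4}$$

Put $f_\beta=F*\varphi_\beta$ and $\lambda_\beta=\max f_\beta$. For $\beta\le\beta'$ we have $\lambda_{\beta'}\le\lambda_\beta\le\sqrt{\beta'/\beta}\,\lambda_{\beta'}$. For $\beta\le16T$,

$$(1+x^2/\beta)\,e^{|x|/L}\varphi_\beta(x)\lesssim\varphi_{2\beta}(x). \tag{5}$$

Call a positive function $g$ *slow* if $g(x)\le e^{|x-x'|/L}g(x')$ for all $x,x'$. For slow $g$ and $\beta\le16T$, it follows that

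$$g*\varphi_\beta\asymp g,\qquad\int gf_\beta\lesssim\int g\,dF,\qquad\int g(x)\varphi_\beta(x-x')F(dx)\lesssim\lambda_\beta\,g(x'). \tag{6}$$

*Step 1: choice of $m$.* Let $m_0$ be the smallest power of two that is at least $T^{3/5}$. The atom of $F$ and (1) give

$$\lambda_{8m_0}\ge q\varphi_{8m_0}(0)\ge\kappa/(11T),$$

whereas (4) gives $\lambda_{16T}\lesssim1/T$. Hence $\lambda_{16T}<\lambda_{8m_0}/2$ for large $\kappa$. The numbers

$$\eta_m=\tfrac1{72}\big\{(m_0/m)^{1/12}+(m/T)^{1/12}\big\},\qquad m=m_0,2m_0,4m_0,\dots,T,$$

sum to less than $1/2$. There is therefore a first $m$ with $\lambda_{16m}\le(1-\eta_m)\lambda_{8m}$. Fix it, and write $\eta=\eta_m$ and $\lambda=\lambda_{8m}$. By minimality,

$$\lambda\ge\lambda_{8m_0}/2\ge\kappa/(22T). \tag{7}$$

Also $\lambda_\beta\lesssim\lambda$ for all $\beta\ge m$.

*Step 2: choice of $k$.* Let $z$ maximize $f_{8m}$, and take $k=\lfloor TF(-\infty,z]\rfloor$. Define

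$$\chi^0(x)=\chi_k(x_T+x),\qquad\rho(x)=E\chi^0(x),\qquad\Pi=\int\chi^0\,dF .$$

The function $\chi^0$ is $\mathcal G_T$-measurable, and both $\chi^0$ and $\rho$ are slow. We claim that

$$\rho(z)\gtrsim1,\qquad E\Pi^3\lesssim L^{-3}. \tag{8}$$

Let $I=[\xi_{(k-2L)},\xi_{(k+2L)}]$ be formed from $\xi_1,\dots,\xi_T$, and let $R=\max_{t\le T}|x_t-x_T|$. Then $\chi^0(x)$ is within a factor $e^{R/L}$ of $e^{-\operatorname{dist}(x,I)/L}$. The variable $R/L$ is independent of $I$ and has uniformly Gaussian tails. Chebyshev's inequality gives $P(z\in I)\ge3/4$, which proves the first claim.

By (4), $\Pi\lesssim e^{R/L}\{F(\operatorname{int}I)+1/L\}$. Represent the $\xi_t$ as quantile transforms of uniform variables. Then $F(\operatorname{int}I)$ is at most a sum of $4L$ uniform spacings, each with third moment $\lesssim T^{-3}$. This proves the second claim.

*Step 3: the energy near $z$.* Put

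$$\mathcal E^0=\int\chi^0\,(f_{4m}')^2,\qquad\mathcal E=E\mathcal E^0=\int\rho\,(f_{4m}')^2 .$$

For $8m\le\beta\le16m$, write $f_\beta''=f_{4m}'*\varphi_{\beta-4m}'$. By (8), $1/\rho(x)\lesssim e^{|x-z|/L}$. The Cauchy–Schwarz inequality then gives $f_\beta''(z)^2\lesssim\mathcal Em^{-3/2}$. Since $\partial_\beta f_\beta=f_\beta''/2$,

$$\eta\lambda\le f_{8m}(z)-f_{16m}(z)\lesssim m^{1/4}\mathcal E^{1/2},\qquad\text{so that}\qquad\mathcal E\gtrsim\eta^2\lambda^2m^{-1/2}. \tag{9}$$

*Step 4: the slope.* Differentiating $\psi_{k,m}$ shows that $d_{k,m}$ is $m/2$ times the average, over the pairs $(s,t)$ in its definition, of $-\int g\,f_{2\beta}''\,dF$. Here

$$g=\rho*\varphi_{v(s-T)},\qquad 2\beta=(5+v)m+v(t-s)\in[5m,8m].$$

The function $g$ is slow, and $g\asymp\rho$. Writing $gF$ for the measure $g(x)F(dx)$, we have

$$-\int g\,f_{2\beta}''\,dF=\int f_\beta'\cdot\big((gF)*\varphi_\beta'\big).$$

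Slowness and (5) give $|(gF)*\varphi_\beta'-gf_\beta'|\lesssim gf_{2\beta}/L$. Therefore

$$-\int g\,f_{2\beta}''\,dF\ge\frac12\int g\,(f_\beta')^2-\frac C{L^2}\int g\,f_{2\beta}^2 .$$

Jensen's inequality gives $(f_{4m}')^2\le(f_\beta')^2*\varphi_{4m-\beta}$, so the first integral on the right is $\gtrsim\mathcal E$ by (6). The second is $\lesssim\lambda/L$ by (6) and (8). Moreover, (7) and (9) give

$$\frac{\mathcal E}{\lambda L^{-3}}\gtrsim\eta^2\lambda T\,(T/m)^{1/2}\gtrsim\kappa .$$

For large $\kappa$ we conclude that

$$d_{k,m}\gtrsim m\mathcal E. \tag{10}$$

Since $m\mathcal E\gtrsim\kappa^2T^{-3}$, we also obtain $d_{k,m}\ge T^{-5}$.

*Step 5: the variance.* Write $\psi_{k,m}(y;v)=(m/T)\sum_JU_J$, where $U_J$ is the average of the $m^2$ terms belonging to $J$. Let $\bar s=\max J$. By (3), $E[U_J|\mathcal G_{\bar s}]=0$, and $U_J$ is $\mathcal G_{\bar s+2m}$-measurable. Only equal or adjacent groups can be correlated, so

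$$s_{k,m}^2\le3\,(m/T)\max_JEU_J^2. \tag{11}$$

Put

$$\mu=\frac1m\sum_{s\in J}\chi_k(y_s)\,\delta_{y_s-x_{\bar s}},\qquad H_\beta=\mu*\varphi_\beta .$$

Then $U_J$ is the difference of two averages of the form $m^{-1}\sum_tH_\beta(\xi_t+x_t-x_{\bar s})$. In each, $5m\le\beta\le6m$ and $t$ runs over $m$ indices in $(\bar s,\bar s+2m]$. It suffices to bound the expected variance of such an average given $\mathcal G_{\bar s}$. Conditioning further on the whole path $x$ splits this into a noise part $V_1$ and a path part $V_2$.

For the noise part, $H_\beta^2\le H_m^2*\varphi_{\beta-m}$ gives $\int H_\beta^2(x+x')F(dx)\lesssim\lambda\int H_m^2$ for every $x'$. Hence

$$V_1\lesssim\frac\lambda m\,E\!\int H_m^2\le\frac\lambda{m^3}\sum_{s,s'\in J}E\big[\chi_k(y_s)\varphi_{2m}(y_s-y_{s'})\big]\lesssim\frac\lambda{mL}\big(m^{-3/2}+\lambda\big). \tag{12}$$

In the last step we used $E\chi_k(y_s)\lesssim1/L$, and integrated out $\xi_{s'}$ when $s'\ne s$.

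The path part is the expected conditional variance of $m^{-1}\sum_t\int f_\beta(x'-x_t+x_{\bar s})\,\mu(dx')$. The variance of an average is at most the largest variance of its terms. Apply the Gaussian Poincaré inequality to each term, and then the Cauchy–Schwarz inequality with respect to $\mu$. This gives

$$V_2\le\frac2m\max_t\sum_{s,s'\in J}E\big[\chi_k(y_{s'})\,\chi_k(y_s)\,f_\beta'(y_s-x_t)^2\big].$$

Let $D=\exp(\max_{T\le t\le N}|x_t-x_T|/L)$. It is independent of $\mathcal G_T$, and $ED^4\lesssim1$. Also $\chi_k(y_s)\le D\chi^0(\xi_s)$.

For $s'\ne s$, integrating out $\xi_{s'}$ bounds the first factor by $D\Pi$. For $s'=s$, we bound it by one. Next integrate out $\xi_s$. Using $(f_\beta')^2\le(f_{4m}')^2*\varphi_{\beta-4m}$ and the last inequality in (6), we find that the other two factors contribute $\lesssim D^3\lambda\mathcal E^0$. Since $m\ge L$,

$$V_2\lesssim m\lambda\,E\big[(\Pi+1/L)\,\mathcal E^0\big].$$

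By (5), $|f_{4m}'|\lesssim m^{-1/2}f_{8m}$, so (6) gives $\mathcal E^0\lesssim\lambda\Pi/m$. The Cauchy–Schwarz inequality and (8) now yield

$$V_2\lesssim m\lambda\,\mathcal E^{1/2}\big\{E[(\Pi+1/L)^2\mathcal E^0]\big\}^{1/2}\lesssim m^{1/2}\lambda^{3/2}L^{-3/2}\mathcal E^{1/2}. \tag{13}$$

Combining (9)–(13) with $\lambda\ge1/T$, we obtain

$$\frac{s_{k,m}^2}{d_{k,m}^2}\lesssim\eta^{-4}\Big(\frac{T^{3/5}}m\Big)^{5/2}+\eta^{-4}\frac Lm+\eta^{-3}\Big(\frac mT\Big)^{1/4}.$$

Each term is $\lesssim1$ by the definition of $\eta$, because $L\le T^{3/5}\le m_0$. $\square$

Define

$$\bar V=\bar V(p,L)=\sup_{v\in\mathcal V,\,F\in\mathcal F_p}\ \min\Big\{\frac{Ns_j^2}{2v^2d_j^2}:\ d_j\ge T^{-5}\Big\}.$$

Lemma 4.2 states that $\bar V\lesssim T$.

**Lemma 4.3.** $\ \limsup_{L\to\infty}\limsup_{p\to0}\bar V(p,L)\le3$.

*Proof.* We use $j=0$, which qualifies by Lemma 4.1. The law of a block is within $Np$ in total variation of its law without outliers. Since $\Psi_0$ and its derivative are bounded, it suffices to treat $F=\delta_0$.

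With $Z_t=x_{t+1}-x_t$, Taylor expansion gives

$$\frac{2N}{\varphi_N(0)}\psi_0(y;v)=\sum_{t=1}^{N-2}\big(v-Z_{t+1}^2-2Z_tZ_{t+1}\big)+R_N,\qquad ER_N^2\lesssim1 .$$

The summands are martingale differences with variance $6v^2$. Also

$$E\psi_0(y;w)=(N-2)\{\varphi_{N+2v}(0)-\varphi_{N+v+w}(0)\},$$

so $2Nd_0/\varphi_N(0)=N(1+o(1))$ as $N\to\infty$. Hence $Ns_0^2/d_0^2\le6v^2+o(1)$, uniformly in $v$. $\square$

We now return to the diffusion. For a partition of the time axis, let $\underline t$ be the last partition point not exceeding $t$. The associated Euler scheme is $d\bar X_t=a(\bar X_{\underline t})dt+\sigma_tdW_t$, with $\bar X_0=X_0$.

Let $\Omega_b$ be the unordered pair formed by the increment vectors of $y^{(b)}$ and of its reversal. All statistics in Section 2.2 are functions of $(\Omega_b)$.

**Lemma 4.4.** *Assume **A1**–**A4**.*

*(a) For a partition of mesh $O(h_n)$, the laws of $X$ and $\bar X$ on $[0,2t_n]$ are at total variation distance $o(1)$.*

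*(b) The law of $(\Omega_b)_{b\le B}$ is at total variation distance $o(1)$ from its law when $a=0$.*

*Proof.* By **A1** and Itô's formula, $\sup_{n,t}Ea(X_t)^4<\infty$. Hence $E|X_t-X_{\underline t}|^2=O(h_n)$. By Girsanov's theorem, the Kullback–Leibler divergence in (a) is

$$\frac12\int_0^{2t_n}\sigma_t^{-2}E|a(X_t)-a(X_{\underline t})|^2dt=O(nh_n^2).$$

For (b), use the Euler scheme with partition $(t_{bN})$. Given the past, the normalized walk in block $b$ has constant drift $\vartheta_b=\sqrt{h_n}\,a(\bar X_{t_{(b-1)N}})$ per step. By (a) and the moment bound, $\sum_b\vartheta_b^4\to0$ in probability. Fix $\epsilon\in(0,1)$, and set the drift to zero from the first block at which the partial sum would exceed $\epsilon^2$. This changes the law by $o(1)$.

Consider a block containing no change of $\sigma$ or $F_i$. Let $Q_\vartheta$ be the joint law of its $N-1$ steps and $N$ noise variables under drift $\vartheta$. Reversal maps $Q_\vartheta$ to $Q_{-\vartheta}$ and leaves $\Omega_b$ unchanged. So $\Omega_b$ has the same law under $Q_\vartheta$ as under $(Q_\vartheta+Q_{-\vartheta})/2$. The $\chi^2$-divergence of this mixture from $Q_0$ is

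$$\cosh\{(N-1)\vartheta^2/v\}-1=O(\vartheta^4).$$

Each of the boundedly many other blocks contributes Kullback–Leibler divergence $O(\vartheta_b^2)=O(\epsilon)$. When $a=0$ the $\Omega_b$ are independent, so the chain rule and convexity bound the total divergence by $O(\epsilon)$. Since $\epsilon$ is arbitrary, (b) follows. $\square$

Let $\Delta=|v_1-v_0|$, and let $v(b)$ be the value of $\sigma^2$ at the end of block $b$. Call $b>K$ *regular* if $\sigma$ and $F_i$ are constant throughout blocks $b-K,\dots,b$. All but $O(K)$ indices are regular.

**Lemma 4.5.** *Let $a=0$, and put $e_b=\hat v_b-E[\hat v_b|\Omega_1,\dots,\Omega_{b-1}]$. The $e_b$ are uniformly bounded, $K$-dependent martingale differences, and*

$$\sum_{b>K}E|\hat v_b-v(b)-e_b|=o(\sqrt n+n\Delta). \tag{14}$$

*Uniformly over regular $b$,*

$$2v(b)^2-o(1)\le NEe_b^2\le2v(b)^2\bar V+o(1). \tag{15}$$

*Proof.* The $\Omega_b$ are independent, and $\hat v_b$ is a bounded function of $\Omega_{b-K},\dots,\Omega_b$. This gives the first assertion.

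For a differentiable function $g$ on $\mathcal V$, $\sup|g|\le|g(\underline v)|+\int|g'|$. It follows that the averages of $\Psi_j$, $\partial_w\Psi_j$ and $\Psi_j^2$ differ from their means by $O(K^{-1/2})$ in root mean square, with the supremum over $w$ taken inside the expectation.

Let $b$ be regular and $v=v(b)$. By Lemma 4.1, each of $\tilde v_b-v$, $\hat d_{b,j}-d_j$ and $\hat s_{b,j}^2-s_j^2$ has second moment $O(1/K)$. In particular, an index with $d_j\ge T^{-5}$ fails to qualify with probability $O(1/K)$. When an index $j=j(b)$ is selected, Taylor's formula gives

$$\hat v_b-e_b-v=(\tilde v_b-v)\big(1-d_j/\hat d_{b,j}\big)+O\big((\tilde v_b-v)^2\big).$$

The regular indices thus contribute $O(B/K)=o(\sqrt n)$ to (14).

The conditional variance of $\hat v_b$ differs by $o_P(1)$ from both $s_j^2/d_j^2$ and $\hat s_{b,j}^2/\hat d_{b,j}^2$. Lemma 4.1 gives the lower bound in (15), and the selection rule gives the upper bound.

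For an irregular index, the mean of $\mathbb A_b\Psi_0(\cdot\,;w)$ has derivative at least $T^{-5}-O(1/K)$, and its value at $v(b)$ is $O(\Delta+1/K)$. Hence $E|\tilde v_b-v(b)|=O(K^{-1/2}+\Delta)$. Unless block $b$ itself contains a change, $\hat v_b-e_b-v(b)=O(|\tilde v_b-v(b)|)$. The irregular indices therefore contribute $O(\sqrt K+K\Delta)$, which proves (14). $\square$

We next construct $F^*$. Let $C_0$ be a large constant, and then let $c_0$ be a small one, both depending only on $\underline v$. Put

$$\ell=\lfloor c_0q^{-10/7}\rfloor,\qquad\tau=C_0\ell,\qquad r=3q\tau .$$

In Lemmas 4.6 and 4.7 we assume $\ell\ge2$, which implies $3q<1$.

Obtain $U$ from a uniform variable on $[-\tau/2,\tau/2]$ by replacing all values in $[-r/2,r/2]$ with zero. Let $Z$ be an independent $\mathcal N(0,1)$ variable. Define $F^*$ as the law of the point of $U+\tau\mathbb Z$ nearest to $\tau Z$. Then

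$$F^*(\{0\})=3q\,P(|Z|<1/2)\ge q .$$

Let $\Lambda=(2\pi/\tau)\mathbb Z$, $\nu(u)=Ee^{iuU}$ and $\omega(u)=\min(1,r^2u^2)$. For $u\in\Lambda\setminus\{0\}$,

$$\nu(u)=3q\Big(1-\frac{\sin(ur/2)}{ur/2}\Big),\qquad\nu(u)^2\le36q^2\omega(u). \tag{16}$$

Finally, let $\Sigma=(\min(s,t)-st/\ell)_{1\le s,t<\ell}$ be the covariance matrix of a random walk bridge, and put $\alpha=\underline v/8$.

**Lemma 4.6.** *If $c_0$ is small enough, then*

$$\Xi:=\sum_{u\in\Lambda^{\ell-1}}e^{-\alpha u^\top\Sigma u}\prod_t\nu(u_t)^2\lesssim1 .$$

*Proof.* Put $k_t=k_1+u_1+\dots+u_{t-1}$ for $1\le t\le\ell$. Then $u^\top\Sigma u=\min_{k_1\in\mathbb R}\sum_tk_t^2$, and so

$$e^{-\alpha u^\top\Sigma u}=\sqrt{\alpha\ell/\pi}\int_{\mathbb R}\exp\Big(-\alpha\sum_{t=1}^\ell k_t^2\Big)dk_1 .$$

If exactly $j$ of the $u_t$ are nonzero, the sequence $(k_t)$ consists of $j+1$ constant runs. One of them has length at least $\ell/(j+1)$. Take its value as the integration variable. Its length is determined by the other lengths, which we sum freely using

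$$\sum_{l=1}^\ell e^{-\alpha lk^2}\le G(k):=\min\{\ell,(\alpha k^2)^{-1}\}.$$

Define the positive operator $\mathcal Mg(k)=\sum_{u\in\Lambda\setminus\{0\}}\nu(u)^2G(k+u)g(k+u)$. Summing over the position $i$ of the long run gives

$$\Xi\le\sum_{j\ge0}\sum_{i=0}^j\sqrt{\alpha\ell/\pi}\int e^{-\alpha\ell k^2/(j+1)}\,\mathcal M^i1(k)\,\mathcal M^{j-i}1(k)\,dk. \tag{17}$$

The sum of a nonnegative unimodal function over a lattice is at most its maximum plus its integral divided by the spacing. Since $G(k)\omega(k)\le\alpha^{-1}\min(r^2,k^{-2})$, we obtain, uniformly in $k$,

$$\sum_{u\in\Lambda}G(k+u)\lesssim\tau\sqrt\ell,\qquad\sum_{u\in\Lambda}(G\omega)(k+u)\lesssim\tau r .$$

Now use (16), together with $\omega\le1$ and $\omega(u)\le2\omega(k)+2\omega(k+u)$. This gives

$$\mathcal M1\le D_1\omega+D_2,\qquad\mathcal M\omega\le D_2,\qquad\text{where }D_1=Cq^2\ell^{3/2},\quad D_2=Cq^3\ell^2 .$$

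By the choice of $\ell$,

$$D_1D_2\lesssim q^5\ell^{7/2}\le c_0^{7/2},\qquad D_2\lesssim c_0^2,\qquad D_1r^2/\ell\lesssim q^4\ell^{5/2}\le c_0^{5/2}.$$

For small $c_0$, the function $g=1+2D_1\omega$ therefore satisfies

$$\mathcal Mg\le D_1\omega+D_2+2D_1D_2\le g/2,\qquad g(k)\le1+\ell k^2 .$$

Hence $\mathcal M^i1(k)\le2^{-i}(1+\ell k^2)$, and (17) gives $\Xi\lesssim\sum_j(j+1)^{7/2}2^{-j}$. $\square$

**Lemma 4.7.** *Let $Q_v$ be the law of $x+\xi$, where $x\sim\mathcal N(0,v\Sigma)$ and $\xi$ is an independent vector with i.i.d. $F^*$ coordinates. For $v,v'\in\mathcal V$, the Hellinger distance between $Q_v$ and $Q_{v'}$ is $\lesssim|v-v'|$.*

*Proof.* Construct $\xi_t$ from $(U_t,Z_t)$ as above. Then $x_t+\xi_t$ is the point of $x_t+U_t+\tau\mathbb Z$ nearest to $x_t+\tau Z_t$. It therefore suffices to prove the bound for the pair

$$g=x/\tau+Z,\qquad R=(x+U)\bmod\tau .$$

Write the eigenvalues of $\Sigma$ as $\tau^2\mu_l$. Since $\operatorname{tr}\Sigma\le\ell^2$, we have $\sum_l\mu_l\le C_0^{-2}$. A tilde denotes coordinates in an orthonormal eigenbasis, and $\zeta_l=v/(1+v\mu_l)$.

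The $\tilde g_l$ are independent $\mathcal N(0,1+v\mu_l)$ variables. Given $g$, the $\tilde x_l$ are independent and normal, with means $\tau\mu_l\zeta_l\tilde g_l$ and variances $\tau^2\mu_l\zeta_l$. With respect to Lebesgue measure times the uniform probability on the torus, $(g,R)$ thus has density

$$\pi_v(g,R)=\prod_l\varphi_{1+v\mu_l}(\tilde g_l)\sum_{u\in\Lambda^{\ell-1}}e^{-iu\cdot R}\prod_t\nu(u_t)\,\exp\Big\{\sum_l\zeta_l\big(i\tau\mu_l\tilde u_l\tilde g_l-\tfrac12\tau^2\mu_l\tilde u_l^2\big)\Big\}.$$

Let $v$ now range over the complex domain $\mathcal D=\{\operatorname{Re}v>\underline v/2,\ |v|<2\}$. For large $C_0$ we have $\operatorname{Re}\zeta_l\ge2\alpha$ and $|\zeta_l|\le3$ on $\mathcal D$. The squared modulus of the last exponential is then at most

$$\exp\Big\{\sum_l\big(6\tau\mu_l|\tilde u_l\tilde g_l|-2\alpha\tau^2\mu_l\tilde u_l^2\big)\Big\}\le\exp\Big\{\frac9\alpha\sum_l\mu_l\tilde g_l^2-\alpha u^\top\Sigma u\Big\}.$$

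The series converges uniformly in $v$, so $\pi_v(g,R)$ is holomorphic on $\mathcal D$. By the Cauchy–Schwarz inequality, Parseval's identity in $R$ and Lemma 4.6,

$$\int|\pi_v|\le\Xi^{1/2}\prod_l\int|\varphi_{1+v\mu_l}(z)|\,e^{9\mu_lz^2/(2\alpha)}dz\le\Xi^{1/2}\prod_l(1+C\mu_l)\lesssim1, \tag{18}$$

again for large $C_0$.

We finish with the inequality of Glaeser (1963) for nonnegative functions. Fix a contour in $\mathcal D$ surrounding $[3\underline v/4,5/4]$, and put $S(g,R)=C\oint|\pi_z(g,R)|\,|dz|$. By Cauchy's formula, $C$ can be chosen so that $\pi_v$ and $|\partial_v^2\pi_v|$ are at most $S$ on this interval. By (18), $\int S\lesssim1$.

For $v\in\mathcal V$ and $0\le t\le\underline v/4$,

$$0\le\pi_{v\pm t}\le\pi_v\pm t\,\partial_v\pi_v+St^2 .$$

Taking $t=(\underline v/4)\sqrt{\pi_v/S}$ gives $|\partial_v\pi_v|\lesssim\sqrt{S\pi_v}$. Hence $(\sqrt{\pi_v}-\sqrt{\pi_{v'}})^2\lesssim S\,(v-v')^2$, and integration completes the proof. $\square$

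**Proof of Theorem 2.1.** By Lemma 4.4(b), we may assume $a=0$. Put

$$M_n(t)=\frac N{\sqrt n}\sum_{K<b\le Bt}e_b .$$

It suffices to prove the assertions along a further subsequence of any given subsequence. We may thus assume that $v_0$ and $v_1$ converge. By (15), we may also assume that $EM_n(t)^2$ converges uniformly to a continuous, strictly increasing function $\Gamma(t)$, with $\Gamma(1)\le2\bar V$.

The $e_b$ are bounded and $K$-dependent, so the quadratic variation of $M_n$ at any time has variance $O(K/B)$. It therefore converges in probability to $\Gamma$. By the martingale functional central limit theorem, $M_n$ converges weakly to a continuous Gaussian martingale $M$ with variance function $\Gamma$. If $\Delta\to0$, then (14) and boundedness also give

$$\frac{N^2}n\sum_{K<b\le Bt}(\hat v_b-\bar v_n)^2\xrightarrow{P}\Gamma(t)\quad\text{uniformly in }t. \tag{19}$$

Under $H_0$, (14) yields

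$$\sqrt n(\bar v_n-v_0)\xrightarrow{d}M(1),\qquad S_n\xrightarrow{d}\sup_t|M(t)-tM(1)| .$$

By (19), $\hat\tau_n^2\to\Gamma(1)$ in probability, and the conditional law of the bootstrap statistic converges in probability to the limit law of $S_n$. This is the law of the norm of a nonzero centred Gaussian element of $C[0,1]$, so its distribution function is continuous (Tsirelson, 1975). The first two assertions of (a) follow. If $F_i$ does not depend on $i$, then $Ee_b^2$ does not depend on $b$. Hence $\Gamma$ is linear, which gives the third.

For (b), evaluate the CUSUM at $k=\lfloor B\theta\rfloor$. By (14),

$$S_n\ge\{\theta(1-\theta)-o_P(1)\}\sqrt n\,\Delta-|M_n(\theta)|-|M_n(1)|-o_P(1).$$

Kolmogorov's inequality gives $c_n(\gamma)\le2\hat\tau_n/\sqrt\gamma$. If $\Delta$ has a positive limit, then $S_n\to\infty$ in probability while $\hat\tau_n$ stays bounded. If $\Delta\to0$, then $\hat\tau_n^2\le2\bar V+o_P(1)$ by (19), and $EM_n(t)^2\le2\bar V+o(1)$. Since $\bar V\lesssim T\le Cq^{-10/7}$, Chebyshev's inequality completes the proof. $\square$

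**Proof of Theorem 2.2.** If $\ell<2$, then $q$ is bounded below, and we take $F^*=\delta_0$ and $\ell=1$ instead. In either case $1/\ell\lesssim q^{10/7}$.

Let $i_0$ equal $\lfloor n\theta\rfloor$ for the comparison with $P_{v_0,v_1}$, and zero for the comparison with $P_{v_1,v_1}$. Apply Lemma 4.4(a) with the partition points $t_i$ for $i\le i_0$ and $t_{i_0+j\ell}$ for $j\ge1$. Under the Euler scheme, the observations are a function, the same under both hypotheses, of the following independent objects:

- the path and the noise up to time $t_{i_0}$, and the noise at later partition points, whose laws are the same under both hypotheses;
- at most $\lceil n/\ell\rceil$ innovations with law $\mathcal N(0,v\ell)$;
- when $\ell\ge2$, equally many noisy bridges with law $Q_v$.

Here $v=v_0$ under one hypothesis and $v=v_1$ under the other. Each innovation has squared Hellinger distance $\lesssim\Delta^2$ between the hypotheses, and so has each noisy bridge by Lemma 4.7. The squared Hellinger distance of the product is therefore $\lesssim\lceil n/\ell\rceil\Delta^2\lesssim nq^{10/7}\Delta^2$ for large $n$. This proves the theorem. $\square$

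**Proof of Theorem 2.3.** In the proof of Theorem 2.1, (15) gives $\Gamma(1)\le2\bar V\lim v_0^2$ under $H_0$. Thus $\bar v_n$ satisfies (2) with $V=\bar V(p,L)$. Lemmas 4.2 and 4.3 give $V(p)\le Cq^{-10/7}$ and $\limsup_{p\to0}V(p)\le3$.

Conversely, suppose that some estimator satisfies (2). Put $v=\underline v$ and $\Delta=t/\sqrt n$, where $t>2xv\sqrt{2V}$. To distinguish the constant values $\sigma^2=v$ and $\sigma^2=v+\Delta$, choose the one nearer to the estimate. Whatever outlier laws from $\mathcal F_p$ are used under the two hypotheses, the sum of the error probabilities is at most

$$4\Phi(-x)+o(1). \tag{20}$$

Take $x=2$ and $t=6\sqrt V$. Since $4\Phi(-2)<0.1$, Theorem 2.2 gives $0.9\le6Cq^{5/7}\sqrt V$. Hence $V(p)\gtrsim q^{-10/7}$.

It remains to show that $V\ge3$ when $p>0$. Under $\sigma^2=v+\Delta$, use no outliers. Under $\sigma^2=v$, use the law $F$ that puts mass $q$ at zero and mass $p/2$ at each of $\pm\sqrt{\Delta/(3p)}$. Its variance is $\Delta/3$.

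Now let $\ell\ge2$ be an arbitrary fixed integer. Apply Lemma 4.4(a) with the partition points $0$ and $(j\ell+\frac12)h_n$, $j\ge0$. Apart from one initial innovation, whose effect is negligible, each cell supplies an innovation and a noisy bridge observed at $\ell$ points. The bridge has covariance $\sigma^2\mathsf D^{-1}$, where $\mathsf D$ is tridiagonal with diagonal $(3,2,\dots,2,3)$ and off-diagonal entries $-1$.

Since $\mathsf D\le4I$, the bridge is the sum of a Gaussian vector and independent i.i.d. $\mathcal N(0,\beta)$ variables, where $\beta=v/8$. By Taylor expansion, the ratios $(F*\varphi_\beta)/\varphi_\beta$ and $\varphi_{\beta+\Delta/3}/\varphi_\beta$ both equal

$$1+\frac{\Delta\,\varphi_\beta''}{6\,\varphi_\beta}+O(\Delta^2)\quad\text{in }L^2(\varphi_\beta).$$

The second ratio is at least $1/2$ for large $n$, so the two densities have squared Hellinger distance $O(n^{-2})$. We may therefore replace $F$ by $\mathcal N(0,\Delta/3)$ throughout the sample, at a cost of $o(1)$ in total variation.

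Both hypotheses now consist of i.i.d. Gaussian cells, with bridge covariances $(v+\Delta)\mathsf D^{-1}$ and $v\mathsf D^{-1}+(\Delta/3)I$. By local asymptotic normality, the minimal sum of error probabilities tends to $2\Phi(-\sqrt{\mathcal I_\ell}/2)$, where

$$\mathcal I_\ell=\frac{t^2}{2v^2\ell}\big\{1+\operatorname{tr}\,(I-\mathsf D/3)^2\big\}=\frac{t^2}{6v^2}\Big(1+\frac5{3\ell}\Big).$$

Compare this with (20), and let $\ell\to\infty$ and $t\downarrow2xv\sqrt{2V}$. We obtain $\Phi(-x\sqrt{V/3})\le2\Phi(-x)$ for every $x>0$. Letting $x\to\infty$ gives $V\ge3$. $\square$
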